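# LEARNABILITY OF RELATIVELY QUANTIFIED GENERALIZED FORMULAS UNDER THE UNIFORM DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known hardness results for relatively quantified generalized formulas use examples in which each variable takes only two values of the domain. We ask what happens when the examples are spread over the whole domain, and we classify all finite bases. If the basis has a conservative polymorphism that stays surjective when any one argument is fixed, then its formulas are polynomially learnable from random examples, under the uniform distribution and every smooth distribution. Otherwise, under a standard cryptographic assumption, they are not polynomially predictable under the uniform distribution, even with membership queries and at a fixed accuracy. The criterion is decidable. Unlike the distribution-free one, it is not determined by the two-element subsets of the domain.

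## 1. Introduction

A proof that a class of formulas is hard to learn usually chooses a distribution tailored to the reduction. It may then say nothing about typical examples. The standard way to test this is to fix the uniform distribution and ask the question again.

For quantified conjunctions of predicates from a fixed basis, the distribution-free question is settled. Dalmau [12] classified the two-element bases, and Dalmau and Jeavons [13] introduced the algebraic method. Bulatov, Chen and Dalmau [9] classified *relatively quantified* formulas, whose quantifiers may range over any subset of the domain. These are learnable exactly when the basis has a conservative generalized majority-minority (GMM) polymorphism. For ordinary quantifiers, the algorithm of Idziak et al. [15] is matched by the hardness theorem of Chen and Valeriote [10], through a theorem of Barto [3]. A recent account of the Boolean case is [19]. To our knowledge, no such classification has been given for the uniform distribution.

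The negative results of [9] make that case particularly tempting. All of them take place on a set $\{a,b\}^n$, which has exponentially small measure once the domain has a third element. Does the hardness survive when the examples use every value?

In this paper we show that it sometimes does and sometimes does not, and we find the exact boundary. It is the existence of a *transitive* conservative polymorphism, one that remains surjective when any single argument is fixed. The learnable side is much larger than the GMM class. It even contains bases that are hard on every two-element subset.

Our main tool is a lemma about formulas that are satisfiable for all values of their inputs. Unless the basis contains one of two explicit obstructions, the value of any bound variable can be chosen by reading a constant number of inputs. Both halves of the dichotomy rest on this lemma. The positive half shows that every concept is close to a shallow decision tree with linear equations at its leaves. The negative half extracts from the basis a three-variable *switch*, which works on every input value and simulates monotone formulas.

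Several ingredients come from earlier work. Transitive operations, and their link with the cube term blockers of [16], are known from absorption theory [6]. We use a theorem of Barto and Bulín [4], and we adapt the device of splitting a variable and chaining copies of a formula from Zhuk [21] and [4]. Simulating Boolean formulas by intersection and composition of relations follows [10]. The hard monotone functions are built in the manner of Dachman-Soled et al. [11]. The role of linear equations modulo 2 for conservative Mal'tsev operations is described in [8].

## 2. Preliminaries

2.1. **Formulas.** Let $A$ be a finite set and let $\Gamma$, the *basis*, be a set of relations on $A$. The formulas of $\forall\exists_r$-Form($\Gamma$) are built from atoms over $\Gamma$ by conjunction and the quantifiers $\exists(x\in B)$ and $\forall(x\in B)$, where $B\subseteq A$. Those without universal quantifiers form $\exists_r$-Form($\Gamma$).

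We fix a set $D\subseteq A$ with $|D|\ge2$ as the range of the free variables. A formula with $n$ free variables represents the set of its satisfying assignments in $D^n$. The main case is $D=A$, and smaller sets allow a comparison with [9]. Constants may depend on $A$, $D$ and $\Gamma$.

We write $[n]=\{1,\dots,n\}$. The restriction of a tuple $z$ to the coordinates in $J$ is $z_J$, and $z[i\to a]$ is $z$ with its $i$th entry replaced by $a$.

2.2. **Learning Preliminaries.** A distribution on $D^n$ is *$\delta$-smooth* if, given any values of the other coordinates, each coordinate takes each value of $D$ with probability at least $\delta$. The coordinates need not be independent. The uniform distribution is $1/|D|$-smooth.

A class is *polynomially learnable under smooth distributions* if for each fixed $\delta>0$ there is an algorithm with the following behaviour. It receives labelled examples from an unknown $\delta$-smooth distribution, runs in time polynomial in $n$, $1/\epsilon$ and $\log(1/\eta)$, and with probability at least $1-\eta$ returns a polynomially evaluable hypothesis of error at most $\epsilon$. The running time may not depend on the size of the target formula.

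For negative results we use prediction with membership queries [2], under the uniform distribution on $D^n$. The predictor sees random examples and queries points of $D^n$. It then receives a fresh random point and must guess its label, with error probability at most $\epsilon$. It is allowed time polynomial in $n$ and the size of the target. Our assumption is the following.

**(PRF)** There is a family of pseudorandom functions $\{0,1\}^N\to\{0,1\}$, secure against polynomial time, whose members have Boolean formulas of size polynomial in $N$.

This follows, for instance, from the decisional Diffie–Hellman assumption [17]. It is a different assumption from the one in [9].

2.3. **Polymorphisms.** An operation is *conservative* if it always returns one of its arguments. Let $\mathcal C$ be the set of conservative polymorphisms of $\Gamma$. We call a relation *invariant* if every member of $\mathcal C$ preserves it.

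All subsets of $A$ are invariant. Invariant relations are closed under conjunction, relative quantification and substitution of constants. In particular, every concept of $\forall\exists_r$-Form($\Gamma$) is invariant. Conversely, every invariant relation is definable by conjunction and existential quantification from $\Gamma$, the unary relations and equality [14].

For operations $f,g$, let $f*g$ be the result of substituting copies of $g$, on disjoint variables, for the arguments of $f$.

An operation of odd arity at least 3 is a *GMM operation* if on each two-element subset it treats the tuples with one dissenting entry in one of two ways: it always returns the repeated entry, or it always returns the dissenting one.

**Theorem 1** ([9])**.** *Let $\Gamma$ be finite. If $\mathcal C$ contains a GMM operation, then $\forall\exists_r$-Form($\Gamma$) is polynomially learnable with equivalence queries. Otherwise, under a cryptographic assumption, $\exists_r$-Form($\Gamma$) is not polynomially predictable with membership queries in the distribution-free model.*

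A subalgebra $K$ of an algebra $U$ *absorbs* $U$ if some idempotent term operation takes a value in $K$ whenever all its arguments but one lie in $K$. It *Jónsson absorbs* $U$ (see [5]) if there are term operations $d_0,\dots,d_s$ with $d_j(K,U,K)\subseteq K$ and
$$d_0(x,y,z)=x,\qquad d_j(x,y,y)=d_{j+1}(x,x,y),\qquad d_s(x,y,z)=z. \tag{1}$$
An algebra is *finitely related* if its term operations are exactly the polymorphisms of some finite set of relations.

**Theorem 2** ([4, Theorem 1.1])**.** *In a finite, finitely related algebra, every Jónsson absorbing subalgebra is absorbing.*

## 3. Main Result

**Definition 1.** An $s$-ary operation $t\in\mathcal C$ is *transitive* (on $D$) if for all $j\in[s]$ and $b,c\in D$ there is $x\in D^s$ with $x_j=b$ and $t(x)=c$.

**Theorem 3.** *Let $\Gamma$ be finite. If $\mathcal C$ contains a transitive operation, then $\forall\exists_r$-Form($\Gamma$) is polynomially learnable under smooth distributions. Otherwise, assuming (PRF), there is a constant $\epsilon>0$ such that $\exists_r$-Form($\Gamma$) is not polynomially predictable with membership queries to error $\epsilon$ under the uniform distribution.*

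Behind this theorem is an unconditional statement, which says that the hard bases all contain the same small obstruction.

**Definition 2.** A *switch* is an invariant relation $P\subseteq\{u,v\}^2\times D$, where $u,v$ are distinct elements of $A$, that contains $(u,u,x)$ and $(v,v,x)$ for all $x\in D$, and contains $(u,v,x)$ for some but not all $x\in D$.

**Theorem 4.** *Let $\Gamma$ be finite. Then $\mathcal C$ contains a transitive operation if and only if there is no switch.*

**Example 1.** Let $D=A$ consist of rock, paper and scissors, and let $x\cdot y$ be the winner, with $x\cdot x=x$. The operation $(x_1\cdot x_2)\cdot(x_3\cdot x_4)$ is transitive, so every basis preserved by $\cdot$ is learnable under smooth distributions. Such a basis can include the ternary Horn clauses on all three pairs, and then it has no GMM polymorphism.

**Example 2.** Let $D=A=\{0,1,2\}$. Let $\Gamma_1$ consist of the one-in-three relation on $\{0,1\}$ and the graphs of all permutations of $A$, and let $\Gamma_2=\Gamma_1\cup\{\neq\}$. For both bases, $\mathcal C$ acts on every pair by projections only.

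The operation that returns $z$ when $x,y,z$ are distinct, and $x$ otherwise, is transitive and preserves $\Gamma_1$. The only conservative polymorphisms of $\neq$ are the projections. So $\Gamma_1$ is learnable and $\Gamma_2$ is not, although no two-element subset distinguishes them.

**Corollary 1.** *Let $\Gamma$ be finite.*

1. *The criterion of Theorem 3 is decidable from $A$, $D$ and $\Gamma$.*
2. *If $\mathcal C$ contains a GMM operation, then the criterion holds for every $D$. If not, it fails for some two-element $D$.*

**Proof.** There are finitely many candidates for a switch, and a relation with $N$ tuples is invariant if and only if the $N$-ary members of $\mathcal C$ preserve it. With Theorem 4, this proves the first part.

A GMM operation is transitive on every $D$. Given $b$ in one position and a target $c$, fill the other positions with $c$ in the majority case, and with one $c$ and otherwise $b$ in the minority case. Conversely, suppose that $\mathcal C$ has a transitive operation on each pair. By Post's classification [18], it induces a near-unanimity or minority operation on each pair. By [9, Theorem 9], this implies that $\mathcal C$ contains a GMM operation. ■

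Thus the boundary of Theorem 1 is obtained by imposing ours on all subsets $D$ at once.

The positive half of Theorem 3 also holds for infinite bases. The negative half does not: the basis of all positive Boolean clauses has no transitive polymorphism, but it yields only monotone CNFs, which are learnable with membership queries [1]. Our proofs use relative quantification throughout, and we leave open the classification for ordinary quantifiers.

Section 4 contains the positive results, and the appendix contains the negative ones.

## 4. Positive Learnability Results

We first prove the lemma on choosing values of bound variables. We then describe the invariant relations that impose no constraint on few coordinates. Finally we turn this description into an algorithm.

### 4.1. Total families have small supports.

A *family* of arity $p$ over $D^n$ is an invariant relation $\Lambda\subseteq A^p\times D^n$. Its *members* are the sets $\Lambda_z=\{w:(w,z)\in\Lambda\}$, for $z\in D^n$. It is *total* if no member is empty.

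A set $J\subseteq[n]$ is a *support* of $\Lambda$ if, for each $\rho\in D^J$, the members $\Lambda_z$ with $z_J=\rho$ have a common element. So an element of $\Lambda_z$ can be chosen by reading only $z_J$.

**Lemma 1.**

1. *If $\mathcal C$ contains a transitive operation, then there is no switch.*
2. *Suppose there is no switch, and let $U\subseteq A$. If all members of a family are reflexive binary relations on $U$, then they are all equal.*

**Proof.** 1. Let $t$ be transitive, and let $P$ be a switch with $(u,v)\in P_b\setminus P_c$. Change the arguments of $t(u,\dots,u)$ to $v$ from left to right. At some position $j$ the value passes from $u$ to $v$. Choose $x$ with $x_j=b$ and $t(x)=c$. Apply $t$ to the tuples $(v,v,x_i)$ for $i<j$, the tuple $(u,v,b)$, and the tuples $(u,u,x_i)$ for $i>j$. The result is $(u,v,c)\in P$, a contradiction.

2. Otherwise two members whose parameters differ in one coordinate disagree on a pair $(u,v)$. Fixing the other coordinates and restricting to $\{u,v\}$ gives a switch. ■

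**Lemma 2.** *Suppose there is no switch, and let $\Lambda$ be a total family over $D^n$.*

1. *Whether $\Lambda_{z[i\to a]}$ meets $\Lambda_{z[i\to a']}$ does not depend on $z$. We write $a\sim_i a'$ if it does.*
2. *If $\sim_i$ is all of $D^2$, then the family $z\mapsto\bigcap_{a\in D}\Lambda_{z[i\to a]}$ is total.*
3. *If the members $\Lambda_z$ with $z_J=\rho$ have a common element for one $\rho\in D^J$, then $J$ is a support.*

**Proof.** 1. For each $z$, the pairs $(a,a')$ for which the two sets meet form a reflexive relation on $D$. Apply Lemma 1(2).

2. We show by induction on $s\ge2$ that $\Lambda_{z[i\to a_1]},\dots,\Lambda_{z[i\to a_s]}$ always have a common element. The case $s=2$ is the hypothesis. For $s\geq3$, consider the family with parameters $z,a_3,\dots,a_s$ whose members consist of the pairs $(a_1,a_2)$ for which this holds. By induction its members are reflexive, and any given pair $(a_1,a_2)$ lies in the members with $a_3=a_1$. By Lemma 1(2) that pair lies in all members.

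3. Use induction on $n-|J|$, the case $J=[n]$ being totality. For $i\notin J$, the hypothesis shows that $\sim_i$ is $D^2$. The total family from part 2 has one parameter fewer and satisfies the same hypothesis. ■

A sum of many inputs modulo 2 has no small support. In the absence of a switch, this turns out to be the only obstacle.

**Definition 3.** A *parity map* is a surjection $\chi:D\to\mathbb F_2$ for which some ternary $\mu\in\mathcal C$ satisfies $\chi(\mu(x,y,z))=\chi(x)+\chi(y)+\chi(z)$ on $D$.

Since $\mu$ is conservative, it has the following property.

$(\ast)$ *If a class of $\chi$ contains exactly one of the three arguments, then $\mu$ returns that argument.*

Put $\beta(p)=2\,|D|^2\,2^{|D||A|^p}$.

**Lemma 3.** *Suppose there is no switch and no parity map. Then every total family of arity $p$ has a support of size at most $\beta(p)$.*

**Proof.** Let $J$ be a minimal support. Quantifying the other parameters universally over $D$, we may assume $J=[n]$. By minimality and Lemma 2(2), each $i$ has a pair $a_i\not\sim_i a_i'$. Assign to $i$ the type consisting of $a_i$, $a_i'$ and the map
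$$x\mapsto\Lambda_{(a_i,\dots,a_i)[i\to x]}.$$
If $n>\beta(p)$, then three coordinates have the same type $(a,a',\lambda)$. Fix all other coordinates to $a$, and write $\Lambda(x_1,x_2,x_3)$ for the resulting family. Then
$$\Lambda(x,a,a)=\Lambda(a,x,a)=\Lambda(a,a,x)=\lambda(x),$$
and changing one argument from $a$ to $a'$ always gives a disjoint set.

Identify $a,a'$ with $0,1$, and pick $w\in\lambda(a')$. The invariant relation $\{x\in\{0,1\}^3:w\in\Lambda(x)\}$ contains all tuples of weight 1 and none of weight 0 or 2. It is therefore the one-in-three relation or the odd parity relation. In both cases, every operation of $\mathcal C$ acts on $\{0,1\}$ as a sum of an odd number of its arguments. Hence all affine relations on this pair are invariant.

Let $L=\{x\in D:\lambda(x)\cap\lambda(a')=\emptyset\}$, so that $a\in L$. Define a family over $D$ by
$$I_x=\{y\in\{a,a'\}:\ \lambda(x)\cap\Lambda(y,x',a)\neq\emptyset\text{ for some }x'\in L\}.$$
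If $x\in L$, then $a\in I_x$, by taking $x'=x$. If $x\notin L$, then $a'\in I_x$, by taking $x'=a$. So $I$ is total. The definition of $L$ gives $I_{a'}=\{a'\}$.

The relations $\{(y,y'):y+y'\in I_x+I_x\}$ on $\{0,1\}$ form a family with reflexive members, and the member at $x=a'$ is equality. By Lemma 1(2) all members are equality. So each $I_x$ is a singleton $\{\chi(x)\}$. The map $\chi:D\to\{0,1\}$ is onto, and it commutes with $\mathcal C$ because its graph is invariant.

If some operation of $\mathcal C$ is not a projection on $\{0,1\}$, then identifying variables yields one that acts there as $x+y+z$. In that case $\chi$ is a parity map. Otherwise every relation on $\{0,1\}$ is invariant, and "$y=y'$ or $\chi(x)=1$" is a switch. Both cases are excluded. ■

### 4.2. Locally full relations are affine.

A relation $R\subseteq D^n$ is *$k$-full* if its projection onto each set $S$ of at most $k$ coordinates is $D^S$. Let $\chi$ be a parity map if there is one, and the zero map $D\to\mathbb F_2$ otherwise. We apply $\chi$ to tuples coordinatewise.

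**Theorem 5.** *Suppose $\mathcal C$ contains a transitive operation. There is a constant $k$ such that every $k$-full invariant relation $R\subseteq D^n$ equals $\chi^{-1}(V)$ for an affine subspace $V$ of $\mathbb F_2^n$.*

**Proof.** We consider two cases.

*Case 1. There is no parity map.* Let $t$ be transitive of arity $s$, and put $k=(2\beta(1)+1)s$. We must show that $R=D^n$. If not, replace $R$ by a minimal projection that is not full. Then $n>k$, all proper projections of $R$ are full, and there is a tuple $x\in D^n\setminus R$.

For each $i$, regard $R$ as a total family of arity 1, with coordinate $i$ as the value and the others as parameters. By Lemmas 1 and 3 it has a support $J_i$ of size at most $\beta(1)$. So there is $b_i\in D$ such that $R$ contains every $z\in D^n$ with $z_i=b_i$ and $z_{J_i}=x_{J_i}$.

The graph joining each $i$ to the elements of $J_i$ has average degree at most $2\beta(1)$. It thus has an independent set of size $s$, which we may take to be $[s]$. Let $z^1,\dots,z^s$ agree with $x$ outside $[s]$. For $i\in[s]$, use transitivity to choose their $i$th entries so that $z^i_i=b_i$ and $t(z^1_i,\dots,z^s_i)=x_i$. Each $z^i$ lies in $R$, since $J_i\cap[s]=\emptyset$. But then $x=t(z^1,\dots,z^s)\in R$, a contradiction.

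*Case 2. $\chi$ is a parity map.* Put $k=2$. The set $V=\chi(R)$ is affine because $\mu$ preserves $R$. We show by induction on $|S|$ that, for all $S\subseteq[n]$, $v\in V$ and $x\in D^S$ with $\chi(x)=v_S$, some $r\in R$ has $\chi(r)=v$ and $r_S=x$. The case $S=\emptyset$ is trivial, and the case $S=[n]$ is the theorem.

Let $S=\{i\}$. Choose $r^1,r^2,r^3\in R$ with
$$r^1_i=x_i,\qquad \chi(r^2_i)\ne v_i,\qquad \chi(r^3)=v+\chi(r^1)+\chi(r^2).$$
Then $\chi(r^3_i)\neq v_i$, so $\mu(r^1,r^2,r^3)$ is as required by $(\ast)$.

Let $|S|\ge2$. Since $R$ is 2-full, the direction space of $V$ contains vectors $w^1,w^2$ whose restrictions to $S$ are linearly independent. Put $w^3=w^1+w^2$. Each set $S_l=\{i\in S:w^l_i=0\}$ is a proper subset of $S$. By induction there is $r^l\in R$ that agrees with $x$ on $S_l$ and has $\chi(r^l)=v+w^l$.

Put $r=\mu(r^1,r^2,r^3)$, so that $\chi(r)=v$. Each $i\in S$ lies in all three sets $S_l$ or in exactly one. In the first case $r_i=x_i$ by idempotence, and in the second $r_i=x_i$ by $(\ast)$. ■

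### 4.3. Formulas are learnable by shallow decision trees.

By Theorem 5, a concept either is affine or forbids a pattern on at most $k$ coordinates. In the second case, reading those coordinates rejects a random example with constant probability. The algorithm in Figure 1 repeats this step to depth $h=\lceil\delta^{-k}\ln(2/\epsilon)\rceil$. It starts from the positive examples of a sample, with no coordinate assigned.

> BUILD$(X,\ \mathit{depth})$
>
> *Step 1.* **if** $X=\emptyset$ **then return** a rejecting leaf.
>
> *Step 2.* Let $X'$ be the projection of $X$ onto the unassigned coordinates. **if** $X'$ is $k$-full **then return** an *affine* leaf, which accepts when the unassigned part of the input has its $\chi$-image in the affine hull of $\chi(X')$.
>
> *Step 3.* **if** $\mathit{depth}=h$ **then return** an *unfinished* leaf, which rejects.
>
> *Step 4.* **pick** a set $S$ of at most $k$ unassigned coordinates on which $X$ misses a pattern.
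>
> *Step 5.* **return** a node that reads and assigns $S$, with child BUILD$(\{z\in X:z_S=\sigma\},\ \mathit{depth}+1)$ for each $\sigma\in D^S$.

FIGURE 1. Algorithm building a decision tree with affine leaves

**Theorem 6.** *If $\mathcal C$ contains a transitive operation, then $\forall\exists_r$-Form($\Gamma$) is polynomially learnable under smooth distributions. The hypothesis is always a subset of the target.*

**Proof.** Let $R$ be the target and let $T$ be the set accepted by the tree. At an affine leaf, the restriction of $R$ by the assigned values is invariant and contains $X'$, so it is $k$-full. By Theorem 5 it contains everything that the leaf accepts. Hence $T\subseteq R$.

Every internal node has a child that is a rejecting leaf from Step 1. By smoothness, a random point that reaches the node enters this child with probability at least $\delta^k$. So the unfinished leaves have total probability at most $(1-\delta^k)^h\le\epsilon/2$.

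Let $T^+$ be the set accepted when unfinished leaves accept as well. It contains all positive examples in the sample. The tree has at most $2|D|^{kh}=(2/\epsilon)^{O(1)}$ nodes, each described by $O(n^2)$ bits. Thus there are at most $2^\ell$ possibilities for $T^+$, where $\ell=n^2(2/\epsilon)^{O(1)}$.

Take a sample of size $(2/\epsilon)(\ell+\ln(1/\eta))$. By the union bound, with probability at least $1-\eta$ the set $R\setminus T^+$ has probability at most $\epsilon/2$. The error of $T$ is then at most $\epsilon$. The tree is built and evaluated in polynomial time. ■

## 5. Appendix: Negative Learnability Results

Together with Lemma 1 and Theorem 6, the next two results give Theorems 3 and 4.

**Theorem 7.** *Assume (PRF). If there is a switch, then for some constant $\epsilon>0$ the class $\exists_r$-Form($\Gamma$) is not polynomially predictable with membership queries to error $\epsilon$ under the uniform distribution.*

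**Theorem 8.** *If $\Gamma$ is finite and $\mathcal C$ contains no transitive operation, then there is a switch.*

**Proof.** (Theorem 7) Let $P$ be a switch and let $G=\{x:(u,v,x)\in P\}$. Take an existential conjunctive definition of $P(y,y',x)$ from $\Gamma$, unary relations and equality. Remove equalities involving bound variables by identifying variables, and turn unary atoms on bound variables into quantifier ranges. By Definition 2, no equality between distinct free variables remains, and the unary atoms on free variables hold throughout $\{u,v\}^2\times D$. So a formula of $\exists_r$-Form($\Gamma$) defines $P$ on this set.

Let $F$ be a monotone Boolean formula in the bits "$x_i\in G$". Translate it into a formula defining a binary relation on $\{u,v\}$. A leaf becomes $P(y,y',x_i)$, a conjunction becomes intersection, and a disjunction becomes composition, with the middle variable ranging over $\{u,v\}$. By induction the relation is reflexive, and it contains $(u,v)$ exactly when $F$ is true. Adding $\exists(y\in\{u\})\exists(y'\in\{v\})$, we obtain a formula of $\exists_r$-Form($\Gamma$) with $O(|F|)$ atoms that computes $F$ on all of $D^n$.

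It remains to find hard monotone formulas on independent bits of bias $p=|G|/|D|\in(0,1)$. Let $N$ be the security parameter, $w=\lceil\log_2N\rceil$ and $\theta=\lfloor pw^2\rfloor$. Let $f$ be a pseudorandom function with all but $w^2$ inputs set to 0. On a block of $w^2$ bits, define $S_f$ to be 0 below weight $\theta$, equal to $f$ at weight $\theta$, and 1 above.

At weight $\theta$, a bit is 0 exactly when the other bits have weight at least $\theta$. So negated inputs can be replaced by threshold functions [7], which have small monotone formulas [20]. Hence $S_f$ has a monotone formula of size polynomial in $N$.

Let $s$ be the probability that a random block has weight at least $\theta$, and let $q$ be the conditional probability that its weight is then exactly $\theta$. By the de Moivre–Laplace theorem, $s\to1/2$ and $wq$ tends to a constant $\lambda>0$. Let $F_f$ be a disjunction of $T=\lfloor s^{-w}\rfloor$ terms, each a conjunction of $w$ copies of $S_f$, all on disjoint blocks. Its size is polynomial in $N$.

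Let $E$ be the event that exactly one term has all its blocks of weight at least $\theta$, and that exactly one block of this term has weight $\theta$. Then
$$\Pr[E]=Ts^w(1-s^w)^{T-1}\cdot wq(1-q)^{w-1}\ \longrightarrow\ \lambda e^{-1-\lambda}.$$
Let $4\epsilon$ be this limit. On $E$, the value of $F_f$ is the value of $f$ on that one block.

Suppose a polynomial predictor has error at most $\epsilon$. With an oracle for $f$ we can simulate it on $F_f$, within its time bound, and check its guess. Before the challenge, the simulation evaluates $f$ on polynomially many blocks. A random block equals a given one with probability at most $\max(p,1-p)^{w^2}=N^{-\omega(1)}$. So all blocks of the challenge are new with probability $1-o(1)$.

If $f$ is truly random, the guess is therefore wrong with probability at least $2\epsilon-o(1)$. If $f$ is pseudorandom, it is wrong with probability at most $\epsilon$. This contradicts (PRF). ■

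The proof of Theorem 8 needs several lemmas. The first supplies invariant clauses of every width. Its second assertion is a known argument (see [6]), which we include for completeness.

**Lemma 4.** *Suppose $\mathcal C$ contains no transitive operation. Then there is no parity map, and there is a set $\emptyset\ne B\subsetneq D$ such that $\{z\in D^n:z_i\in B\text{ for some }i\}$ is invariant for every $n$.*

**Proof.** If $\chi$ is a parity map, then $\mu*\mu$ is transitive. Indeed, let one argument be fixed to $b$ and let $c$ be the target. By $(\ast)$, the inner copy of $\mu$ containing $b$ can return any element outside the class of $b$. If $c$ is such an element, let all inner copies return $c$. Otherwise let that copy and one other return an element outside the class, and let the third return $c$.

For $f\in\mathcal C$ and $S\subseteq D$, let $f_j(S)=f(D,\dots,S,\dots,D)$, with $S$ in position $j$. Then $f_j(S)\supseteq S$ and $(f*g)_{(j,i)}(S)=f_j(g_i(S))$. Suppose that each nonempty proper $S\subset D$ is strictly enlarged by some operation in all its positions. The $*$-product of these operations enlarges every such $S$ in every position, so its $|D|$th $*$-power is transitive.

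Hence there is a nonempty proper $B\subset D$ such that every $f\in\mathcal C$ has a position $j$ with $f_j(B)=B$. This makes the clauses invariant. ■

From now on we assume, for a contradiction, that $\Gamma$ is finite and that there is neither a transitive operation nor a switch. Lemmas 2 and 3 then apply. Fix $B$ as in Lemma 4 and an element $b\in B$.

The plan is to start from a definition of a very wide clause and trade its inputs for indispensable absorbing constraints. Absorption bounds the number of such constraints, whereas the trade can be repeated indefinitely.

**Lemma 5.** *There are $d_0,\dots,d_s\in\mathcal C$ satisfying (1) such that, for every family $W$, the relations $K=\bigcap_zW_z$ and $K^+=\bigcup_zW_z$ satisfy $d_j(K,K^+,K)\subseteq K$ for all $j$.*

**Proof.** Let $U$ be the set of binary operations in $\mathcal C$, viewed as an invariant relation of arity $|A|^2$, and let $\pi_1,\pi_2\in U$ be the projections. Choose $\xi,\xi'\in D^{|D|^2}$ so that the pairs $(\xi_i,\xi'_i)$ list $D^2$. Let $P$ be the invariant relation generated by $(\pi_1,\pi_2,\xi)$ and the tuples $(\pi_1,\pi_1,\zeta)$, $(\pi_2,\pi_2,\zeta)$ for all $\zeta\in D^{|D|^2}$. Each $P_\zeta$ is reflexive on $U$. The transitive closures $\bar P_\zeta$ are the $|U|$th relational powers, so they form a family.

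We claim that $\bar P_\xi\subseteq\bar P_{\xi'}$. Otherwise take $(e,e')\in\bar P_\xi\setminus\bar P_{\xi'}$ with $e,e'$ at least Hamming distance. For a binary $f\in\mathcal C$ put $e''=f(e,e')$. By reflexivity, $(e,e'')$ and $(e'',e')$ lie in $\bar P_\xi$. If $e''\notin\{e,e'\}$, then by conservativity both pairs are at smaller distance. They then lie in $\bar P_{\xi'}$, and so does $(e,e')$, which is false. Hence $\{e,e'\}$ is invariant. Restricting $\bar P$ to this set and projecting onto a coordinate where $e,e'$ differ contradicts Lemma 1(2).

So $P_{\xi'}$ contains a path from $\pi_1$ to $\pi_2$. Each of its edges arises by applying some $f\in\mathcal C$ to the generators. Obtain $d(x,y,z)$ from $f$ by putting $x$ at the generators $(\pi_1,\pi_1,\zeta)$, $y$ at $(\pi_1,\pi_2,\xi)$, and $z$ at the others. The edge is then $(d(x,x,y),d(x,y,y))$. These operations, with projections added at the ends, satisfy (1).

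Finally, let $w,w''\in K$ and $w'\in W_z$, and let $z'$ be any parameter tuple of $W$. Choose a reindexing $\tau$ with $z=\xi\circ\tau$ and $z'=\xi'\circ\tau$. Applying $f$ to the tuples $(w,\zeta\circ\tau)$, $(w',z)$ and $(w'',\zeta\circ\tau)$ of $W$ gives $d(w,w',w'')\in W_{z'}$. ■

Fix these operations. For invariant relations $K\subseteq K^+$, write $K\preceq K^+$ if $d_j(K,K^+,K)\subseteq K$ for all $j$. Note that $K\preceq K$, and that $\preceq$ is preserved by conjunction and existential quantification.

**Lemma 6.**

1. *For each $p$ there is an operation $g\in\mathcal C$, of some arity $\kappa(p)\ge2$, by which $K$ absorbs $K^+$ whenever $K\preceq K^+$ have arity at most $p$.*
2. *If $K\preceq K^+\subseteq U^2$ and $K$ is the graph of a permutation $\sigma$ of $U\subseteq A$, then $K^+=K$.*

**Proof.** 1. We may assume $K\neq\emptyset$. Let $\mathcal C$ act coordinatewise on $K^+\times A$. This algebra is finitely related. To see this, impose the relations of $\Gamma$ and the unary relations on the last coordinate, and add for each $i$ the binary relation "coordinate $i$ of the first element equals the last coordinate of the second". A polymorphism of these relations induces a member of $\mathcal C$ on the last coordinate and acts by it on all coordinates.

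Now $K\times A$ Jónsson absorbs $K^+\times A$, so $K$ absorbs $K^+$ by Theorem 2. There are finitely many pairs of arity at most $p$. The $*$-product of their absorbing operations serves for all of them.

2. Let $(x,\sigma y)\in K^+$. The graph of $\sigma$ is invariant, so $\sigma$ commutes with $d_j$. Applying $d_j$ to $(x,\sigma x)$, $(x,\sigma y)$, $(y,\sigma y)$ gives $(d_j(x,x,y),\ \sigma d_j(x,y,y))\in K$. Thus $d_j(x,x,y)=d_j(x,y,y)$ for every $j$, and (1) yields $x=y$. ■

**Definition 4.** A *system* is a finite conjunction of atoms over invariant relations. Its variables are *inputs*, ranging over $D$, and *hidden* variables, ranging over $A$. Some atoms without inputs are designated as *pins*. A pin carries a pair $K\preceq K^+$. It is read as $K$ unless it is *relaxed*, when it is read as $K^+$. The system is *critical* if:

- **(C1)** some input assignment $\gamma$ does not extend to a solution;
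- **(C2)** every input assignment that gives some input the value $b$ extends to a solution;
- **(C3)** when any one pin is relaxed, every input assignment extends to a solution.

A *capsule* is a set of atoms without inputs, with one of its variables designated as the *root*, such that its other variables occur nowhere else in the system.

Replacing some inputs by their values under $\gamma$ preserves criticality.

**Lemma 7.** *A critical system whose pins have arity at most $p$ has fewer than $\kappa(p)$ pins. If all pins of a critical system lie in pairwise disjoint capsules, then fewer than $\kappa(1)$ of these capsules contain a pin.*

**Proof.** Given $\kappa(p)$ pins, take for each a solution that extends $\gamma$ with only that pin relaxed. Applying $g$ to these solutions gives a solution that extends $\gamma$ with no pin relaxed, contrary to (C1).

For the second statement, replace each capsule that contains a pin by a unary pin on its root. Its two relations are the sets of root values allowed with none, and with all, of the capsule's pins relaxed. The system stays critical, and the first statement applies with $p=1$. ■

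A value of a tuple $\bar y$ of hidden variables *fits* an input assignment if the two extend together to a solution.

**Lemma 8.** *Let $\bar y$ be a tuple of at most $p$ hidden variables in a critical system with at least one input. There is a set $J_0$ of at most $\beta(p)+1$ inputs such that the following hold for every set of inputs $J\supseteq J_0$ and every $\rho\in D^J$.*

1. *For each input $x$, some value of $\bar y$ fits all input assignments that extend $\rho$ and have $x=b$.*
2. *When any one pin is relaxed, some value of $\bar y$ fits all input assignments that extend $\rho$.*

**Proof.** Let $\Lambda_z$ be the set of values that fit $z$. Pick an input $x_1$. By (C2), the restriction of $\Lambda$ to $x_1=b$ is total. Let $J_0$ consist of $x_1$ and a support of this restriction given by Lemma 3. Then some value $w$ fits all assignments that are constantly $b$ on $J_0$.

The restriction of $\Lambda$ to $x=b$ is total by (C2). The family obtained by relaxing a pin is total by (C3). In both, $w$ belongs to every member whose parameters are constantly $b$ on $J$. Lemma 2(3) gives both statements. ■

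We now fix the constants
$$\ell=|A|,\qquad m=\beta(1)+1+\ell\,\beta(\ell+1),\qquad p_0=\kappa(1).$$
Let $r\ge m+1$ bound the arities in $\Gamma$. A *$(j,n)$-system* is a critical system with at least $j$ pins and at least $n$ inputs, together with pairwise disjoint capsules, such that:

- every pin lies in one of the capsules and has arity at most $p_0$;
- every atom outside the capsules has arity at most $r$.

**Lemma 9.** *Suppose $(j,n)$-systems exist for all $n$. Then for every $N\geq1$ there is a $(j,N)$-system $\Phi_1\wedge\Phi_2$ in which the two parts share exactly one hidden variable and no input, each part has at least $N$ inputs, and each capsule lies within one part.*

**Proof.** Suppose this fails for $N$. Put $M=N+m$ and $n=(r+3)M$. A *layout* of a $(j,n)$-system is a partition of its atoms into a *core* and *branches* such that:

- each capsule lies within one branch;
- distinct branches have no common hidden variable;
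- each branch contains at most $M$ inputs and shares at most one hidden variable with the core.

A layout always exists: group the capsules by their roots to form the branches, and put the other atoms in the core. The *excess* of a layout is the number of occurrences of hidden variables in the core, minus the number of distinct hidden variables there. Choose a $(j,n)$-system $\Phi$ and a layout with the least possible excess, and let $\gamma$ be as in (C1).

Suppose the excess is 0. Then $\Phi$ falls into parts with no common hidden variables. Each part is a single branch, or a single core atom with its adjacent branches, so it contains at most $rM<n$ inputs. Some part is unsatisfiable at $\gamma$. Changing an input outside that part to $b$ contradicts (C2).

So some hidden variable $y$ occurs at least twice in the core. Let $Q(y)$ be the branch containing $y$, or the empty conjunction if there is none. Let $P(y,y')$ be the rest of $\Phi$, with one occurrence of $y$ renamed to a new variable $y'$. Thus $\Phi=Q(y)\wedge P(y,y)$.

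*The chain.* Let $\Phi^+$ be $\Phi$ with all pins relaxed. For a set $J$ of inputs, let $L(J)$ be the set of values of $y$ in the solutions of $\Phi^+$ that agree with $\gamma$ on $J$. Start with the set $J_0$ given by Lemma 8 for $y$. As long as adding at most $\beta(\ell+1)$ inputs makes $L$ smaller, add them. This happens at most $\ell$ times, so we obtain a set $J$ with $|J|\le m$ and
$$L(J\cup J')=L(J)\quad\text{whenever } |J'|\le\beta(\ell+1). \tag{2}$$
Let $H$ be the atom on $y$ and $J$ whose relation is the projection of the solution set of $\Phi^+$. Its arity is at most $r$. Put $Q'=Q\wedge H$ and
$$\Psi=Q'(y_0)\wedge P(y_0,y_1)\wedge Q'(y_1)\wedge\dots\wedge P(y_{\ell-1},y_\ell)\wedge Q'(y_\ell).$$
Each of these $2\ell+1$ *pieces* has its own copies of all variables, except for the displayed ones and the inputs in $J$.

Claim 1. An input assignment of $\Psi$ extends to a solution if all copies of some input of $\Phi$ have value $b$, or if all copies of some pin of $\Phi$ are relaxed.

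Let $\rho$ be the assignment on $J$, and give every $y_t$ the value provided by Lemma 8. For each piece, this value fits an input assignment of $\Phi$ that agrees with the inputs of the piece. The corresponding solution satisfies the piece, including $H$. This proves Claim 1.

Claim 2. Some input assignment of $\Psi$ does not extend to a solution.

For an input assignment $z$ of $\Phi$, let $E_z$ be the digraph of pairs $(w,w')$ such that $Q'(w)$, $P(w,w')$ and $Q'(w')$ are each satisfiable at $z$. Define $E_z^+$ likewise, with all pins relaxed.

Suppose the claim fails. Giving all copies of each input the same value, we see that every $E_z$ has a walk of length $\ell$. These walks form a total family of arity $\ell+1$. By Lemma 3 it has a support $J'$ of size at most $\beta(\ell+1)$. Let $Z$ be the set of input assignments that agree with $\gamma$ on $J\cup J'$. Then $\bigcap_{z\in Z}E_z$ has a walk of length $\ell=|A|$, and hence a directed cycle. On the vertex set $U$ of a shortest cycle, this digraph is the graph of a permutation.

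By the definition of pins and by Lemma 5,
$$\bigcap_{z\in Z}E_z\ \preceq\ \bigcap_{z\in Z}E_z^+\ \preceq\ \bigcup_{z\in Z}E^+_z .$$
Two applications of Lemma 6(2) show that the three relations agree on $U$.

Take $w\in U$. It satisfies $H$ at $\gamma$, so $w\in L(J)=L(J\cup J')$ by (2). Hence $(w,w)\in E_z^+$ for some $z\in Z$. Since the three relations agree on $U$, we get $(w,w)\in E_\gamma$. So $Q(w)\wedge P(w,w)$ is satisfiable at $\gamma$, contrary to (C1). This proves Claim 2.

*A smaller layout.* As long as (C1) can be kept, modify $\Psi$ by replacing an input with the constant $b$, or by replacing a pin with the ordinary atom $K^+$. When no further step is possible, the resulting system $\Psi'$ is critical. By Claim 1 it retains a copy of every input and of every pin of $\Phi$. With the copies of the capsules, it is a $(j,n)$-system.

Call the inputs of $\Psi'$ outside $J$ *private*. There are at least $n-m$ of them. Let $X$ be the first piece that, together with the preceding pieces, contains at least $N$ private inputs.

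If the pieces after $X$ also contain at least $N$ private inputs, cut the chain after $X$. Fix the remaining inputs of $J$ as in an assignment that does not extend. This gives a system as in the statement, contrary to our supposition.

So there are fewer than $N$ private inputs on each side of $X$, and $X$ has more than $n-m-2N>M$ of them. It is therefore not a copy of $Q'$, and $X=P(y_{t-1},y_t)$ for some $t$. Give $\Psi'$ the layout consisting of the core of $X$, the branches of $X$, one branch formed by all pieces before $X$, and one formed by all pieces after $X$. The two new branches contain at most $N+m=M$ inputs each.

The new core has as many occurrences of hidden variables as the old one, and one more distinct hidden variable. This contradicts the minimality of the excess. ■

**Proof.** (Theorem 8) We show by induction on $j$ that $(j,n)$-systems exist for all $n$. For $j=\kappa(p_0)$ this contradicts Lemma 7.

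For $j=0$, take an existential conjunctive definition of the $n$-ary clause of Lemma 4 from $\Gamma$, unary relations and equality.

For the step, apply Lemma 9 with $N=n+\beta(p_0)+2$. We obtain $\Phi_1\wedge\Phi_2$, with shared variable $y$, and an assignment $\gamma$ as in (C1). Let $\Theta$ be the union of those capsules in $\Phi_1$ that contain a pin. Let $\bar y$ list $y$ and their roots. By Lemma 7, $\bar y$ has length at most $p_0$.

Take $J_0$ from Lemma 8 for $\bar y$, and fix the inputs in $J_0$ as in $\gamma$. Each part keeps more than $n$ inputs. Let $W$ be the family on $\bar y$, over the remaining inputs of $\Phi_1$, defined by the atoms of $\Phi_1$ outside $\Theta$ with their other hidden variables quantified existentially. By Lemma 5, the relations $K=\bigcap_zW_z$ and $K^+=\bigcup_zW_z$ form a pin. Put
$$\Phi^*=K(\bar y)\wedge\Theta\wedge\Phi_2 .$$

We check that $\Phi^*$ is critical.

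- Since $K$ is contained in the member of $W$ at $\gamma$, the restriction of $\gamma$ does not extend. This is (C1).
- Let $x$ be an input of $\Phi_2$ with value $b$. The value of $\bar y$ from Lemma 8(1) fits whatever the remaining inputs of $\Phi_1$ are. So it lies in $K$, and it extends to a solution of $\Theta\wedge\Phi_2$. This is (C2).
- In the same way, Lemma 8(2) gives (C3) for the old pins.
- For the new pin, set a remaining input of $\Phi_1$ to $b$. By (C2) for $\Phi_1\wedge\Phi_2$, every input assignment of $\Phi_2$ then extends to a solution, and in that solution $\bar y\in K^+$. This is (C3) for the new pin.

Finally, $K(\bar y)\wedge\Theta$ is a capsule with root $y$, and the capsules of $\Phi_2$ are unchanged. So $\Phi^*$ is a $(j+1,n)$-system. ■
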